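# The Exact Rate of Nearest Neighbor Rules and Its Gap to the Minimax Rate, for Gaussian Features with Regular Small Ball Behavior

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider a Gaussian feature in a separable Banach space whose small ball function has regular polynomial growth. This holds whenever the expected nearest neighbor distance $Ed_m$ is of order $(\log m)^{-a}$. For posterior probabilities that are Hölder of order $\alpha\le1$, we prove that the classical risk bound in terms of $Ed_m$ is attained. The worst-case value of $R_m-R_\infty$ has order $(Ed_m)^\alpha$, and so does the worst-case excess risk of the best nearest neighbor rule with nonnegative, nonincreasing weights chosen without the labels. This rate is never optimal: for the given feature law, the minimax excess risk lies between constant multiples of $(Ed_m/\log m)^\alpha$ and $(Ed_m/\sqrt{\log m})^\alpha$. It has exact order $(Ed_m/\log m)^\alpha$ for Hilbert norms, and for Brownian motion in the $L^p$ and supremum norms.

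**Keywords:** Expected nearest neighbor distance, finite-sample risk, Gaussian measure, minimax rate, nearest neighbor rule.

## 1 Introduction

Let $(X^{(1)},\theta^{(1)}),\dots,(X^{(m)},\theta^{(m)})$ be independent copies of a pair $(X,\theta)$, where the feature $X$ lies in a normed space and the class $\theta$ is $0$ or $1$. Put $\eta(x)=P(\theta=1\mid X=x)$. The smallest possible probability of error is the Bayes risk $R^*=E\min\{\eta(X),1-\eta(X)\}$. The nearest neighbor rule copies the label of the training point $X'$ closest to $X$. For continuous $\eta$, its risk $R_m$ tends to $R_\infty=2E[\eta(X)(1-\eta(X))]$; see Cover and Hart [1] and Devroye et al. [2].

The speed of convergence is usually controlled through $d_m=\|X-X'\|$. Following Kulkarni and Posner [3], Rizk [4] uses the inequality

$$R_m\le R_\infty+C\big[(Ed_m)^\alpha+(Ed_m^2)^\alpha\big]\tag{1}$$

for $\eta$ Hölder of order $\alpha\le1$, and estimates $Ed_m$ for normal and other laws with unbounded support. This raises two questions. Does $Ed_m$ give the true order of the error? If it does, is the limitation due to the problem or to the rule? In a fixed dimension $d$, smooth problems have $R_m-R_\infty=O(m^{-2/d})$, which is smaller than the bound (Psaltis et al. [5]), and local averaging attains minimax rates under standard conditions (Györfi et al. [6]).

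For functional data the known rates of local averaging are typically logarithmic; see Ferraty and Vieu [7] and Biau et al. [8]. Mas [9] gave lower bounds for estimation at a fixed point. Meister [10] proved that logarithmic rates are optimal when the feature law ranges over all laws on a set of given entropy. Neither result determines the risk under one given Gaussian law. For such laws the order of $Ed_m$ is known from Dereich et al. [11] and Dereich and Lifshits [12]. Preiss [13] and Preiss et al. [14] constructed particular Gaussian measures for which local averages of a discontinuous function fail to converge; the connection with nearest neighbors is discussed in [15,16]. Chen [17] showed that, for isotropic normal data of dimension proportional to $\log m$, the nearest neighbor is displaced towards the mean.

A separate literature approximates Lipschitz maps of Gaussian inputs by Hermite polynomials; see Adcock et al. [18] and Bizeul and Klartag [19]. The minimax bounds of Adcock et al. [20] for Lipschitz operators are essentially sharp for exponentially decaying covariance spectra, but not for polynomially decaying ones.

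In this paper we answer both questions for Gaussian features in an arbitrary norm, under a regularity condition on small balls (Assumption 2). The condition forces infinite dimension, and it holds if $Ed_m\asymp(\log m)^{-a}$ for some $a>0$. In the worst case over a Hölder class of order $\alpha\le1$, we obtain the following.

- The order $(Ed_m)^\alpha$ in (1) is exact. It is also the order of the excess risk of the best rule with nonnegative, nonincreasing weights chosen without the labels (Theorem 3.4).
- A rule that knows the feature law improves on this by a factor of at least $c(\log m)^{\alpha/2}$, and no rule gains more than $C(\log m)^\alpha$ (Theorem 4.4).
- Under a further condition, valid for all Hilbert norms and for Brownian motion in the $L^p$ and supremum norms, the gain has exact order $(\log m)^\alpha$.

Thus, for Brownian paths and Lipschitz $\eta$, these nearest neighbor rules need $\exp(\Theta(\varepsilon^{-2}))$ observations to reach excess risk $\varepsilon$. The best rule needs $\exp(\Theta(\varepsilon^{-2/3}))$.

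Several tools are borrowed. Our use of Ehrhard's inequality follows Paouris and Valettas [21], and the random partition in Lemma 4.1 is that of Calinescu et al. [22]. Lemma 4.3 combines Hermite truncation, as in [18,19], with the noise sensitivity method of Klivans et al. [23].

## 2 Nearest Neighbor Classification

Let $X$ have a centered Gaussian law $\mu$ on a separable Banach space $\mathbb B\neq\{0\}$. Passing to a closed subspace, we take $\mathbb B$ to be the support of $\mu$. Balls $B(x,r)$ are closed, and $K^u=\{y:\operatorname{dist}(y,K)<u\}$. Constants $c,C>0$ may depend on $\mu,\alpha,\lambda$, and statements about rates concern large $m$.

**Assumption 1.** For fixed $0<\alpha\le1$ and $\lambda>0$, $\eta$ belongs to the class $\mathcal F$ of functions $\mathbb B\to[0,1]$ with $|\eta(x)-\eta(y)|\le\lambda\|x-y\|^\alpha$.

The excess risk of a rule $\psi$, averaged over the training sequence, is

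$$\mathcal E(\psi,\eta)=P(\psi(X)\ne\theta)-R^*=E\big[|2\eta(X)-1|;\ \psi(X)\ne\mathbf 1\{\eta(X)>1/2\}\big].$$

If $\psi$ thresholds a function $\hat\eta$ at $1/2$, then $\mathcal E(\psi,\eta)\le2E|\hat\eta(X)-\eta(X)|$.

Let $(X_{(i)},\theta_{(i)})$ be the training pairs ordered by distance from $X$. A *weighted nearest neighbor rule* thresholds $\sum_iw_i\theta_{(i)}$ at $1/2$, with voting ties broken arbitrarily. Here $w_1\ge\dots\ge w_m\ge0$ and $\sum w_i=1$. The weights may depend on $X$ and on all training features, but not on the labels. This includes every $k$-nearest neighbor rule, and normalized kernel rules with a nonincreasing kernel.

Put

$$\ell_r(x)=-\log\mu(B(x,r)),\qquad \phi(r)=\ell_r(0).$$

Let $|\cdot|_H$ be the Cameron–Martin norm, $U$ its unit ball, and $\Phi$ the standard normal distribution function. We use the following facts; see Bogachev [24].

- **(G1)** The function $(x,r)\mapsto\ell_r(x)$ is finite and convex for $r>0$, and $\ell_r(x)\ge\phi(r)$. In particular, spheres are null sets.
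- **(G2)** $\ell_r(h)\le\phi(r)+|h|_H^2/2$.
- **(G3)** $\Phi^{-1}(\mu(S+tU))\ge\Phi^{-1}(\mu(S))+t$ for closed $S$ and $t>0$.
- **(G4)** (Ehrhard) For convex sets $S_0,S_1$ of positive measure in finite dimension and $0<w<1$,
$$\Phi^{-1}\big(\mu((1-w)S_0+wS_1)\big)\ge(1-w)\Phi^{-1}(\mu(S_0))+w\Phi^{-1}(\mu(S_1)).$$
- **(G5)** Let $(\xi_j)$ be an orthonormal basis of the closure of $\{x^*(X):x^*\in\mathbb B^*\}$ in $L^2$, and put $e_j=E[\xi_jX]$. Then the $\xi_j$ are independent standard normal, and $X_n=\sum_{j\le n}\xi_je_j\to X$ almost surely. We call this an *expansion* of $X$.

The function $\phi$ decreases continuously and strictly from $\infty$ to $0$. Let $\sigma$ be its inverse.

**Assumption 2.** There are $0<a\le b$ such that

$$c\,t^{-b}\le\frac{\sigma(tN)}{\sigma(N)}\le C\,t^{-a}\qquad(N,t\ge1).$$

This gives $\phi(r)\ge cr^{-1/b}$ for small $r$, so $\mu$ is infinite-dimensional. It also gives $\phi(r/2)\le C\phi(r)$ and $\phi(Cr)\le\phi(r)/2$ for small $r$. By convexity of $\phi$, there is therefore $A\ge2$ such that, for small $r$,

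$$\phi(3r/4)-\phi(r)\ge\frac{2\phi(r)}A,\qquad \phi(2^{-k}r)\le A^k\phi(r)\quad(k\ge1).\tag{2}$$

The next two lemmas are essentially contained in [11,12]. The first does not need Assumption 2.

**Lemma 2.1.** For $r>0$, $y\ge0$ and $1\le s\le2$,

$$P\big(\ell_{sr}(sX)>s^2(3\phi(r/2)+2y)\big)\le e^{-y}.\tag{3}$$

For every $x$ and $3r/4\le r'<r''$,

$$\ell_{r'}(x)-\ell_{r''}(x)\le\frac{4(r''-r')}r\,\ell_{r/2}(x).\tag{4}$$

*Proof.* Put $p=\phi(r/2)$. By (G3), with probability at least $1-e^{-y}$, the point $X$ is within $r/2$ of some $h$ with $|h|_H\le\sqrt{2p}+\sqrt{2y}$. Then $B(sX,sr)\supset B(sh,r/2)$, and (G2) gives (3). For (4), compare the slopes of the nonnegative convex function $u\mapsto\ell_u(x)$ on $[r/2,r']$ and $[r',r'']$. ∎

**Lemma 2.2.** Under Assumption 2, $Ed_m\asymp(Ed_m^2)^{1/2}\asymp\sigma(\log m)$.

*Proof.* Put $s_m=\sigma(2\log m)$. By (G1),

$$P(d_m\le s_m\mid X=x)\le1/m\quad\text{for all }x.\tag{5}$$

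Next let $r=2\sigma(\frac18\log m)$. By (3), $\mu(B(X,r))\ge m^{-1/2}$ with probability at least $1-m^{-1/16}$. Hence $P(d_m>r)\le m^{-1/16}+e^{-\sqrt m}$. Since $d_m\le\|X-X^{(1)}\|$, the Cauchy–Schwarz inequality gives

$$\tfrac12\sigma(2\log m)\le Ed_m\le(Ed_m^2)^{1/2}\le2\sigma(\tfrac18\log m)+Cm^{-1/64}.\tag{6}$$

Now apply Assumption 2. ∎

Inequality (6) does not use Assumption 2. It shows that $Ed_m\asymp(\log m)^{-a}$ is equivalent to $\sigma(N)\asymp N^{-a}$, and so implies that assumption.

**Lemma 2.3.** Under Assumptions 1 and 2, $|R_m-R_\infty|\le\lambda(Ed_m)^\alpha$. The $k$-nearest neighbor rule with $k=\lceil\sqrt m\rceil$ has excess risk at most $C(Ed_m)^\alpha$.

*Proof.* Conditioning on $X$ and $X'$ gives

$$R_m-R_\infty=E\big[(1-2\eta(X))(\eta(X')-\eta(X))\big],\tag{7}$$

and the first claim follows from Jensen's inequality. For the second, take $k$ disjoint blocks of $\lfloor m/k\rfloor$ training points, as in [6, Chapter 6]. The sum of the $\alpha$-th powers of the $k$ smallest distances is at most the corresponding sum of the block minima. The excess risk is therefore at most $2\lambda(Ed_{\lfloor m/k\rfloor})^\alpha+k^{-1/2}$. Apply Lemma 2.2. ∎

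## 3 Lower bounds for nearest neighbor rules

We construct a set that carries most of the mass, while the neighbors of its points tend to stay away from it by a fixed fraction of the nearest neighbor distance. The first step is a finite-dimensional estimate whose constants depend on neither the dimension nor the norm.

**Lemma 3.1.** For every $A\ge2$ there are $\kappa,\epsilon\in(0,1)$ and $N_0\ge1$ with the following property. Let $\mu$ be the standard normal law on $\mathbb R^n$, equipped with any norm. Suppose that $r>0$ and $N\ge N_0$ satisfy

$$\phi(3r/4)-\phi(r)\ge N/A,\qquad\phi(2^{-k}r)\le A^kN\quad(k\ge1).\tag{8}$$

Given $X$, let $Y$ have the law $\mu$ conditioned on $B(X,r)$. Then there is a Borel set $K$ with

$$\mu(K)\ge1-e^{-\kappa N},\qquad P(Y\in K^{\epsilon r})\le e^{-\kappa N}.$$

*Proof.* All constants in this proof depend only on $A$. Define

$$g(y,u)=\int_{B(y,u)}e^{\ell_r(x)}\,\mu(dx).$$

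Then $g(\cdot,r)$ is the density of $Y$ with respect to $\mu$. The measure $e^{\ell_r}\mu$ has Lebesgue density

$$\Big(\int_{B(0,r)}e^{-\langle x,z\rangle-|z|^2/2}\,dz\Big)^{-1},$$

where $|\cdot|$ is the Euclidean norm. This density is even, and it is log-concave by Hölder's inequality. By Prékopa's theorem, $g$ is jointly log-concave. It is also even in $y$, so $g(y,u)\le g(0,u)$.

*Step 1: the density is large near the origin.* Put $F(s)=E\ell_{sr}(sX)$. In Appendix A we prove that there are $s_1>1$ and $c_1>0$ with

$$F(1)-F(s_1)\ge c_1N.\tag{9}$$

In other words, a slightly contracted Gaussian law gives the ball $B(X,r)$ exponentially more mass, in geometric mean, than $\mu$ does. By Fubini's theorem and Jensen's inequality,

$$g(0,r)\ge\int g(y/s_1,r)\,\mu(dy)=E\,e^{\ell_r(X)-\ell_{s_1r}(s_1X)}\ge e^{c_1N}.$$

Also $g(0,r/2)\ge e^{-AN}$. By log-concavity in $u$, for a small enough $\tau=2^{-k}$ we have $g(0,(1-\tau)r)\ge e^{c_1N/2}$. Hence $g(y,r)\ge e^{c_1N/2}$ whenever $\|y\|\le\tau r$. With $C_1=A^k$, this gives

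$$\mu\{g(\cdot,r)\ge e^{c_1N/2}\}\ge e^{-C_1N}.\tag{10}$$

*Step 2: it is small near typical points.* Choose $0<t<\min(1,c_1/2)$ so small that $(4t/c_1)\sqrt{2C_1}\le\sqrt t/2$. Put $\epsilon=t/(48A^2)$ and $\tilde g=g(\cdot,(1+\epsilon)r)$. By (4), (3) and (8),

$$\int\tilde g\,d\mu=E\,e^{\ell_r(X)-\ell_{(1+\epsilon)r}(X)}\le E\,e^{4\epsilon\ell_{r/2}(X)}\le2e^{12\epsilon A^2N}=2e^{tN/4}.$$

The function $z(v)=\Phi^{-1}(\mu\{\tilde g\ge e^{vN}\})$ is concave on $(-\infty,c_1/2]$, by (G4) and the log-concavity of $\tilde g$. From (10), $z(c_1/2)\ge-\sqrt{2C_1N}$. Markov's inequality gives $\mu\{\tilde g\ge e^{tN}\}\le2e^{-3tN/4}$, so $z(t)\le-\sqrt{tN}$ if $N_0$ is large.

Write $t=(1-w)(-t)+wc_1/2$, where $0<w<1$ and $w\le4t/c_1$. Concavity gives

$$(1-w)z(-t)\le-\sqrt{tN}+w\sqrt{2C_1N}\le-\tfrac12\sqrt{tN}.$$

Thus $K=\{\tilde g<e^{-tN}\}$ has measure at least $1-e^{-tN/8}$.

If $y\in K^{\epsilon r}$, then $B(y,r)\subset B(y',(1+\epsilon)r)$ for some $y'\in K$, so $g(y,r)<e^{-tN}$. Hence $P(Y\in K^{\epsilon r})\le e^{-tN}$. Take $\kappa=t/8$. ∎

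**Lemma 3.2.** Under Assumption 2 there is $\epsilon_0>0$ with the following property. For every $\delta\in(0,1)$ there are a Borel set $K\subset\mathbb B$ and $r_0>0$ such that $\mu(K)\ge1-\delta$, $\inf_{x\in K}\mu(B(x,r_0))>0$, and

$$\mu\big(B(x,u)\cap K^{\epsilon_0u}\big)\le\delta\,\mu(B(x,u))\qquad(x\in K,\ 0<u\le r_0).\tag{11}$$

*Proof.* Fix a small $r$, put $N=\phi(r)$, and take any expansion of $X$. The small ball function $\phi_n$ of $X_n$ tends to $\phi$ pointwise. It satisfies $\phi_n\le\phi$ by Anderson's inequality, since $X-X_n$ is independent of $X_n$. By (2), condition (8) holds for $X_n$ when $n$ is large. Let $K_n$ be the resulting set in the span of $e_1,\dots,e_n$.

Let $\tilde X$ be an independent copy of $X$, and put

$$J=\mathbf 1\{\|X-\tilde X\|\le r\}\,e^{\ell_r(X)}.$$

Define $J_n$ in the same way from $X_n,\tilde X_n$ and their common law. Spheres are null, so $J_n\to J$ almost surely. Since $EJ_n=EJ=1$, Scheffé's lemma gives $E|J_n-J|\to0$.

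Put $\epsilon_0=\epsilon/2$ and $S_r=K_n^{\epsilon r/4}\subset\mathbb B$. If $\tilde X\in S_r^{\epsilon_0r}$ and $\|\tilde X-\tilde X_n\|<\epsilon r/4$, then $\tilde X_n\in K_n^{\epsilon r}$. For $n$ large enough, Lemma 3.1 therefore gives

$$\mu(S_r)\ge1-2e^{-\kappa N},\qquad E\,\frac{\mu(B(X,r)\cap S_r^{\epsilon_0r})}{\mu(B(X,r))}=E[J;\tilde X\in S_r^{\epsilon_0r}]\le2e^{-\kappa N}.$$

Let $T_r$ consist of the points $x\in S_r$ at which this ratio is at most $e^{-\kappa N/2}$ and $\ell_{r/2}(x)\le4A^2N$. By Markov's inequality and (3), $\mu(T_r)\ge1-5e^{-\kappa N/2}$.

Put $\tau=\kappa/(64A^2)$. For $x\in T_r$ and $(1-\tau)r\le u\le r$, inequality (4) gives $\ell_u(x)-\ell_r(x)\le\kappa N/4$. Consequently

$$\mu(B(x,u)\cap S_r^{\epsilon_0u})\le e^{-\kappa N/4}\mu(B(x,u)).$$

Finally let $r_i=(1-\tau)^ir_0$ and $K=\bigcap_{i\ge0}T_{r_i}$. Since $\phi(r)\ge cr^{-1/b}$, the sum $\sum_ie^{-\kappa\phi(r_i)/4}$ tends to zero with $r_0$. A small $r_0$ thus gives $\mu(K)\ge1-\delta$ and (11). The bound on $\ell_{r_0/2}$ over $T_{r_0}$ gives the remaining claim. ∎

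Call a point *remote* if its distance from $K$ is at least $\epsilon_0s_m$, where $s_m=\sigma(2\log m)\asymp Ed_m$.

**Lemma 3.3.** Take $K$ from Lemma 3.2 with $\delta\le1/128$. There is $c_2\in(0,1)$ such that, for all large $m$ and all $x\in K$, the following event has probability at least $1/2$: for every $k\le m$, at least $c_2k$ of the $k$ nearest neighbors of $x$ are remote.

*Proof.* Let $r_{(k)}$ be the distance from $x$ to its $k$-th neighbor. The variables $U_k=\mu(B(x,r_{(k)}))$ are uniform order statistics. Put $S=K^{\epsilon_0s_m}$, and let $M(u)$ count the training points in $S\cap B(x,u)$.

The sequence $U_k/k$ is a reverse martingale with mean $1/(m+1)$, since it averages exchangeable spacings. The process $M(u)/\mu(S\cap B(x,u))$ is a reverse martingale with mean $m$, wherever its denominator is positive. By Doob's inequality and (5), with probability at least $3/4-1/m$ we have

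$$r_{(1)}>s_m,\qquad U_k\le8k/m\ \text{ for all }k,\qquad M(u)\le8m\,\mu(S\cap B(x,u))\ \text{ for all }u.$$

Let $p=\inf_{x\in K}\mu(B(x,r_0))$ and $k_0=\lfloor pm/9\rfloor$. On this event, $k\le k_0$ implies $s_m<r_{(k)}<r_0$. Then (11) gives

$$M(r_{(k)})\le8m\delta U_k\le k/2.$$

For $k>k_0$ and large $m$, at least $k_0/2\ge pk/20$ of the first $k$ neighbors are remote. Take $c_2=p/20$. ∎

**Theorem 3.4.** Let Assumption 2 hold.

(a) We have $\sup_{\eta\in\mathcal F}|R_m-R_\infty|\asymp(Ed_m)^\alpha$. Moreover, a single $\eta\in\mathcal F$ satisfies $R_m-R_\infty\ge c(Ed_m)^\alpha$ for all large $m$.

(b) With the infimum taken over all weighted nearest neighbor rules,

$$\inf_\psi\sup_{\eta\in\mathcal F}\mathcal E(\psi,\eta)\asymp(Ed_m)^\alpha.$$

*Proof.* The upper bounds are in Lemma 2.3.

(a) Let $\eta(x)=\min\{1,\lambda\operatorname{dist}(x,K)^\alpha\}$. When $X\in K$, the integrand in (7) equals $\eta(X')$, and $X'$ is remote with conditional probability at least $1/2$. When $X\notin K$, the integrand is at least $-\lambda d_m^\alpha$. So, for large $m$,

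$$R_m-R_\infty\ge\tfrac12(1-\delta)\lambda(\epsilon_0s_m)^\alpha-\lambda\sqrt\delta\,(Ed_m^2)^{\alpha/2}.$$

Since $\epsilon_0$ does not depend on $\delta$, Lemma 2.2 gives the claim for a small fixed $\delta$.

(b) Take $\delta=1/128$, and let $m$ be so large that $\tau=\lambda(\epsilon_0s_m)^\alpha\le1/4$. Define

$$\eta(x)=\tfrac12-c_2\tau+\min\{\tau,\lambda\operatorname{dist}(x,K)^\alpha\}.$$

This function belongs to $\mathcal F$ and has values in $[1/4,3/4]$. On $K$ the Bayes decision is $0$, and $|2\eta-1|=2c_2\tau$.

Nonincreasing weights are convex combinations of the uniform weights on the first $k$ neighbors, $1\le k\le m$. On the event of Lemma 3.3, the remote points therefore have total weight at least $c_2$. Hence $\sum w_i\eta(X_{(i)})\ge1/2$.

Condition on all the features, and put $W=\sum w_i(\theta_{(i)}-\eta(X_{(i)}))$. A centered Bernoulli variable of variance $v\ge3/16$ has fourth moment $v(1-3v)\le3v^2$. Thus $EW^4\le3(EW^2)^2$, and Hölder's inequality gives $(E|W|)^2\ge EW^2/3$. As $EW=0$,

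$$P(W>0)\ge\frac{(EW^+)^2}{EW^2}\ge\frac1{12}.$$

So the rule decides $1$ with probability at least $1/24$ at each point of $K$. Its excess risk is at least $\mu(K)c_2\tau/12\ge c(Ed_m)^\alpha$. ∎

## 4 Bounds for arbitrary classifiers

Define the minimax excess risk

$$\mathcal M_m=\inf_\psi\sup_{\eta\in\mathcal F}\mathcal E(\psi,\eta).$$

The infimum is over all rules based on $m$ training pairs, and the rule may depend on $\mu$.

**Lemma 4.1.** Under Assumption 2, $\mathcal M_m\ge c\,(Ed_m/\log m)^\alpha$.

*Proof.* Put $r=\sigma(\log 2m)$ and $h=r/(8E\ell_{r/2}(X))$. By (G1), (2) and (3), we have $h\le r/8$ and $h\asymp Ed_m/\log m$. Draw independent points $Z_1,Z_2,\dots$ from $\mu$, and form the disjoint cells

$$G_i=B(Z_i,r)\setminus\bigcup_{j<i}B(Z_j,r).$$

Each cell has mass at most $1/(2m)$.

The ball $B(x,h)$ lies inside one cell if the first $Z_i$ that falls in $B(x,r+h)$ also falls in $B(x,r-h)$. By (4), this has probability at least $\exp(-8h\ell_{r/2}(x)/r)$. By Jensen's inequality and Fubini's theorem, we can fix the centers so that the set of such points $x$ has measure at least $1/e$.

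For independent uniform signs $\omega_i$, put

$$\eta_\omega(x)=\frac12+\frac\lambda2\sum_i\omega_i\min\{h,\operatorname{dist}(x,G_i^c)\}^\alpha.$$

At most one term is nonzero at any point, so $\eta_\omega\in\mathcal F$ for large $m$.

Suppose that $B(X,h)\subset G_i$. With probability at least $1/2$, no training point lies in $G_i$. The data are then independent of $\omega_i$, so any rule disagrees with the Bayes decision with probability $1/2$, at cost $\lambda h^\alpha$. The excess risk averaged over the signs is at least $\lambda h^\alpha/(4e)$. ∎

For $p\in\{2,\infty\}$, say that an expansion of $X$ satisfies $(C_p)$ if, for all $t\in\mathbb R^n$,

$$\Big\|\sum_{j=n}^{2n-1}t_je_j\Big\|\le C\sigma(n)\,\|t\|_p\qquad(n=1,2,4,8,\dots).$$

**Assumption 3.** Some expansion of $X$ satisfies $(C_\infty)$.

**Lemma 4.2.** Let Assumption 2 hold. Then some expansion satisfies $(C_2)$. If $\mathbb B$ is a Hilbert space, Assumption 3 holds.

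The proof is in Appendix B.

Fix an expansion and an integer $N\ge1$. Put $y_j=(j/N)^{2b+1}$ for $j\le N$, and $y_j=(j/N)^{a/2}$ for $j>N$. Assumption 2 and two geometric series give

$$\sum_{n=1,2,4,\dots}y_{2n}\,\sigma(n)^q\le C\sigma(N)^q\qquad(q=1,2).\tag{12}$$

For a finitely supported multi-index $\nu$, let $H_\nu$ be the normalized Hermite polynomial in $\xi_1,\xi_2,\dots$. Define

$$V_N=\operatorname{span}\Big\{H_\nu:\ \sum_jy_j\nu_j^{1/4}\le N\Big\}.$$

In Appendix C we show that

$$\dim V_N\le e^{C_0N}.\tag{13}$$

**Lemma 4.3.** Let Assumption 2 hold. Put $u_N=\sigma(N)/\sqrt N$ under $(C_2)$, and $u_N=\sigma(N)/N$ under $(C_\infty)$. For every $\Lambda$-Lipschitz $f:\mathbb B\to[0,1]$ and every integer $L\ge1$, there are $v_1,\dots,v_L\in V_N$, with rational Hermite coefficients, such that

$$E\Big|f(X)-\frac1L\sum_{l=1}^L\mathbf 1\{v_l>0\}\Big|\le\frac2L+C\Lambda u_N.$$

*Proof.* Replace $f(X)$ by $f(X_n)$ with $n$ large, and then mollify in $\xi_1,\dots,\xi_n$. The $L^1$ error can be made arbitrarily small. We may thus treat $f$ as a smooth $[0,1]$-valued function of finitely many $\xi_j$, with $|\sum t_j\partial_jf|\le\Lambda\|\sum t_je_j\|$. Duality on each dyadic block and (12) give

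$$\sum_jy_j(\partial_jf)^2\le C\Lambda^2\sigma(N)^2\ \text{ under }(C_2),\qquad\sum_jy_j|\partial_jf|\le C\Lambda\sigma(N)\ \text{ under }(C_\infty).\tag{14}$$

Let $\Pi$ be the orthogonal projection onto $V_N$. For $h=\sum\hat h(\nu)H_\nu$,

$$E(h-\Pi h)^2\le\frac1N\sum_jy_j\sum_\nu\nu_j^{1/4}\hat h(\nu)^2.\tag{15}$$

*Case $(C_2)$.* We have $\nu_j^{1/4}\le\nu_j$ and $\sum_\nu\nu_j\hat f(\nu)^2=E(\partial_jf)^2$. So (14) and (15) give $E|f-\Pi f|\le C\Lambda u_N$. Take $v_l=\Pi f-(l-\frac12)/L$. The average of the indicators is within $1/L$ of the truncation of $\Pi f$ to $[0,1]$.

*Case $(C_\infty)$.* Here we approximate the indicators $h_t=\mathbf 1\{f>t\}$ of the level sets. Let $\xi^{j,\vartheta}$ be the vector $\xi$ with $\xi_j$ replaced by $\xi_j\cos\vartheta+\xi'\sin\vartheta$, where $\xi'$ is an independent standard normal variable. Mehler's formula gives

$$\int_0^1\sum_\nu(1-\cos^{\nu_j}\vartheta)\,\hat h_t(\nu)^2\,dt=\tfrac12E|f(\xi)-f(\xi^{j,\vartheta})|\le\vartheta\,E|\partial_jf|.\tag{16}$$

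For the inequality, differentiate $f(\xi^{j,\vartheta})$ in $\vartheta$. The derivative is $\partial_jf(\xi^{j,\vartheta})$ times a standard normal variable independent of $\xi^{j,\vartheta}$.

For integers $k\ge0$,

$$k^{1/4}\le C\int_0^1(1-\cos^k\vartheta)\,\vartheta^{-3/2}\,d\vartheta.$$

Indeed, for $k\ge1$ we have $\cos^k\vartheta\le e^{-1/8}$ on $[\frac12k^{-1/2},k^{-1/2}]$. Multiply (16) by $y_j\vartheta^{-3/2}$, integrate over $0<\vartheta<1$, and sum over $j$. By (14) and (15),

$$\int_0^1E(h_t-\Pi h_t)^2\,dt\le C\Lambda u_N.$$

Hence, for some $s\in(0,1)$, the levels $t_l=(l-1+s)/L$ satisfy

$$\frac1L\sum_lE(h_{t_l}-\Pi h_{t_l})^2\le C\Lambda u_N.$$

Take $v_l=\Pi h_{t_l}-\frac12$. The claim follows from

$$\big|h_{t_l}-\mathbf 1\{v_l>0\}\big|\le4\big(h_{t_l}-v_l-\tfrac12\big)^2,\qquad\Big|f-\frac1L\sum_lh_{t_l}\Big|\le\frac1L.$$

In both cases the estimates are stable under small $L^2$ perturbations of the projections. The spare $1/L$ absorbs the initial approximation and the passage to rational coefficients. ∎

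**Theorem 4.4.** Under Assumption 2,

$$c\Big(\frac{Ed_m}{\log m}\Big)^\alpha\le\mathcal M_m\le C\Big(\frac{Ed_m}{\sqrt{\log m}}\Big)^\alpha.$$

If Assumption 3 also holds, in particular if $\mathbb B$ is a Hilbert space, then

$$\mathcal M_m\asymp\Big(\frac{Ed_m}{\log m}\Big)^\alpha.$$

The upper bounds are achieved by rules that depend on $\mu$ but not on $\alpha$ or $\lambda$.

*Proof.* The lower bound is Lemma 4.1. For the upper bounds, take an expansion satisfying $(C_2)$ or $(C_\infty)$, respectively. Put $N=\lfloor\log m/(4C_0)\rfloor$ and $L=\lceil m^{1/4}\rceil$. Let $\psi$ minimize the training error over the countable class of classifiers

$$\mathbf 1\Big\{\frac1L\sum_{l=1}^L\mathbf 1\{v_l>0\}>\frac12\Big\},$$

where the $v_l\in V_N$ have rational coefficients.

The sets $\{v>0\}$, $v\in V_N$, have Vapnik–Chervonenkis dimension at most $\dim V_N\le m^{1/4}$. So the class produces at most $(m+1)^{L\dim V_N}$ labelings of $m$ points. By the Vapnik–Chervonenkis inequality [2, Chapters 12–13], the expected risk of $\psi$ exceeds the infimum over the class by at most

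$$C\sqrt{\frac{L\dim V_N\,\log(m+1)}m}\le Cm^{-1/4}\sqrt{\log m}.$$

Given $\eta\in\mathcal F$, put $\Lambda=\lambda u_N^{\alpha-1}$ and $f(x)=\inf_z\{\eta(z)+\Lambda\|x-z\|\}$. Then $f$ is $\Lambda$-Lipschitz, has values in $[0,1]$, and satisfies $0\le\eta-f\le\lambda u_N^\alpha$. By Lemma 4.3, the class contains a classifier with excess risk at most $4/L+Cu_N^\alpha$. Therefore

$$\mathcal E(\psi,\eta)\le Cu_N^\alpha+Cm^{-1/4}\sqrt{\log m}.$$

Finally, $N\asymp\log m$ and $\sigma(N)\asymp Ed_m\ge c(\log m)^{-b}$, so the first term dominates and has the stated order. ∎

**Example 1:** Let $X$ be normal in a Hilbert space, with covariance eigenvalues of order $j^{-2a-1}$, $a>0$. Then $\phi(r)\asymp r^{-1/a}$; see Li and Shao [25]. The best weighted nearest neighbor rule has worst-case excess risk of order $(\log m)^{-a\alpha}$, whereas

$$\mathcal M_m\asymp(\log m)^{-(a+1)\alpha}.$$

**Example 2:** Let $X$ be Brownian motion on $[0,1]$, with the supremum norm or an $L^p$ norm, $1\le p<\infty$. Then $\phi(r)\asymp r^{-2}$ [25], so $\sigma(N)\asymp N^{-1/2}$.

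In the Lévy–Ciesielski expansion, the $2^k$ Schauder functions of level $k$ have disjoint open supports and height $2^{-k/2-1}$. A dyadic block of indices meets at most two consecutive levels. Thus $(C_\infty)$ holds in the supremum norm, and hence in each $L^p$ norm. Theorems 3.4 and 4.4 give

$$\inf_{\psi\text{ weighted NN}}\ \sup_{\eta\in\mathcal F}\mathcal E(\psi,\eta)\asymp(\log m)^{-\alpha/2},\qquad\mathcal M_m\asymp(\log m)^{-3\alpha/2}.$$

**Conclusion.** For Gaussian features satisfying Assumption 2 and Hölder posteriors, the expected nearest neighbor distance gives the exact worst-case rate of weighted nearest neighbor rules, in every norm. This rate is a limitation of the rules, since the minimax rate is strictly faster. Under Assumption 3 the minimax rate is obtained by replacing $Ed_m$ with $Ed_m/\log m$. We have not determined whether the same holds in every norm; without Assumption 3 the divisor is located only between $\sqrt{\log m}$ and $\log m$. Theorem 3.4 does not cover negative weights or weights chosen from the labels.

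## Appendix

**A. Proof of (9).** Let $1\le s\le1.1$, and write $\ell=\ell_{sr}$ and $Q=\nabla^2\ell$. Differentiation under the integral shows that $\mu$ conditioned on $B(x,sr)$ has mean $\nabla\ell(x)$ and covariance $I-Q(x)$. By convexity, $0\preceq Q\prec I$.

If $\varphi$ is the standard normal density on $\mathbb R^n$, then $e^{-\ell_{sr}(sx)}=\int_{B(x,r)}s^n\varphi(sy)\,dy$. Differentiating in $s$ gives

$$sF'(s)=E|\nabla\ell(sX)|^2-T,\qquad T=\operatorname{tr}EQ(sX).\tag{17}$$

The derivative of $\ell_{sr}(sx)$ in $s$ grows at most quadratically in $x$, which justifies differentiating under the expectation. Let $q_j\in[0,1)$ be the eigenvalues of $EQ(sX)$.

First, $T$ is large. Gaussian integration by parts, convexity, Jensen's inequality and (8) give

$$s^2T=E\langle sX,\nabla\ell(sX)\rangle\ge E\ell(sX)-\ell(0)\ge\phi\Big(\frac{sr}{\sqrt{1+s^2}}\Big)-\phi(sr)\ge\frac NA,$$

because $s/\sqrt{1+s^2}<3/4$. Hence $T\ge N/(2A)$.

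Second, few eigenvalues are close to one. The number $\ell(x)$ is the relative entropy of the conditioned law with respect to $\mu$. Normal laws maximize entropy for a given covariance, so

$$\ell(x)\ge\tfrac12\big[-\operatorname{tr}Q(x)-\log\det(I-Q(x))\big].$$

The right side is convex in $Q$. By Jensen's inequality, (3) and (8),

$$\tfrac12\sum_j\big[-q_j-\log(1-q_j)\big]\le F(s)\le s^2(3AN+2)\le5AN.$$

Every term of the sum is nonnegative. With $\beta=e^{-1-40A^2}$, at most $N/(4A)\le T/2$ of the $q_j$ can therefore exceed $1-\beta$. The others have sum at least $T/2$, so

$$\sum_jq_j^2\le(1-\beta/2)\,T.\tag{18}$$

Third, for a function $u$ with $Eu(X)=0$, the Hermite expansion gives

$$Eu(X)^2\le\tfrac12\big(|E\nabla u(X)|^2+E|\nabla u(X)|^2\big).$$

Apply this to each coordinate of the odd map $x\mapsto\nabla\ell(sx)$. Using $Q^2\preceq Q$ and (18), we get

$$E|\nabla\ell(sX)|^2\le\frac{s^2}2\Big(\sum_jq_j^2+T\Big)\le s^2(1-\beta/4)\,T.$$

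For $1\le s\le s_1=\sqrt{1+\beta/8}$, equation (17) now gives $sF'(s)\le-\beta T/8\le-\beta N/(16A)$. Integration proves (9) with $c_1=\beta\log s_1/(16A)$. ∎

**B. Proof of Lemma 4.2.** We use a standard greedy selection from the set $\mathcal K=\{x^*(X):\|x^*\|\le1\}\subset L^2$. Given $\zeta_1,\dots,\zeta_{j-1}$, let $D_j$ be the supremum of the $L^2$ distances from elements of $\mathcal K$ to their span. Since $\mu$ is infinite-dimensional, $D_j>0$. Choose $\zeta_j\in\mathcal K$ at distance at least $D_j/2$ from that span.

For $j\le n$, the conditional law of $\zeta_j$ given its predecessors is normal, with standard deviation at least $D_n/2$. Hence

$$e^{-n}=P(\|X\|\le\sigma(n))\le P\big(|\zeta_j|\le\sigma(n)\text{ for all }j\le n\big)\le\big(2\sigma(n)/D_n\big)^n.$$

Thus $D_n\le2e\,\sigma(n)\to0$, and the Gram–Schmidt orthonormalization $(\xi_j)$ of $(\zeta_j)$ is a complete basis. For this expansion,

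$$\Big\|\sum_{j=n}^{2n-1}t_je_j\Big\|=\sup_{\zeta\in\mathcal K}\sum_{j=n}^{2n-1}t_jE[\xi_j\zeta]\le D_n\|t\|_2,$$

which is $(C_2)$.

In a Hilbert space, use the Karhunen–Loève expansion, with eigenvalues $\gamma_1\ge\gamma_2\ge\cdots$. Chernoff's bound $P(\chi_n^2\le tn)\le(et)^{n/2}$ gives

$$e^{-n}\le P\big(\gamma_n\chi_n^2\le\sigma(n)^2\big)\le\Big(\frac{e\,\sigma(n)^2}{n\gamma_n}\Big)^{n/2}.$$

So $n\gamma_n\le e^3\sigma(n)^2$. By orthogonality, $\|\sum_{j=n}^{2n-1}t_je_j\|\le\sqrt{n\gamma_n}\,\|t\|_\infty$, which proves $(C_\infty)$. ∎

**C. Proof of (13).** Put $Z(y)=\sum_{k\ge0}e^{-yk^{1/4}}$. Then

$$\dim V_N\le\sum_\nu\exp\Big(N-\sum_jy_j\nu_j^{1/4}\Big)=e^N\prod_jZ(y_j).$$

Comparison with an integral gives $Z(y)\le25y^{-4}$ for $y\le1$, and $Z(y)\le1+24e^{1-y}$ for $y\ge1$. Therefore

$$\log\dim V_N\le N+\sum_{j\le N}\Big[\log25+4(2b+1)\log\frac Nj\Big]+24e\sum_{j>N}e^{-(j/N)^{a/2}}\le C_0N.\qquad∎$$
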